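# Replacing dice by coins in absolutely causal Multimode Stochastic Shortest Path problems.

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic shortest path problem, a transition with many outcomes can always be replaced by a sequence of coin flips. We ask whether this can be done while keeping every mode *absolutely causal*, which is the local property that certifies label-setting methods. For an absolutely $\delta$-causal mode whose deterministic controls cost at most $C_{\max}$, we find a sharp threshold:
$$\frac{\delta}{C_{\max}}=\frac{2+\ln\varphi}{3+\ln\varphi}=0.7127\ldots,\qquad \varphi=\frac{1+\sqrt5}{2}.$$
Above it, finite networks of absolutely causal two-successor modes reproduce every such mode to any accuracy, and exactly if the mode is polyhedral. Below it, for every $k$, some polyhedral mode with sufficiently many successors cannot be approximated arbitrarily well using absolutely causal $k$-successor modes. Among all absolutely causal modes with $n\ge k$ successors, the worst-case loss factor is exactly $n/k$. For the $n$-dimensional Fast Marching update it is $(1+o(1))\max\{1,\sqrt n/k\}$ as $k\to\infty$, and for $n=3$ coins achieve any accuracy.

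## 1. Introduction.

Stochastic Shortest Path (SSP) problems are often simplified by assuming that each control has at most two outcomes. A die can be simulated by a tree of coin flips [6], and the same reduction is standard for stochastic games [2, 13]. Our goal is to determine when this simplification is compatible with causality, the property that allows an SSP to be solved by the methods of Dijkstra [4] and Dial [3].

We work with the Multimode SSPs (MSSPs) introduced by Vladimirsky [11]. At each node, the controller selects a *mode*, which is a list of successors, and pays for a probability distribution on that list. A mode is *absolutely $\delta$-causal* if an optimal control can only lead to successors whose values are more than $\delta$ below the value of the mode, whatever the successors' values may be. If all modes have this property with $\delta=0$, a Dijkstra-like method solves the problem. If $\delta>0$, so does a Dial-like method with buckets of width $\delta$.

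Criteria for this property were derived in [11]. Gaspard and Vladimirsky [5] extended them to non-smooth costs and finite action sets, and applied the two-successor case to vehicle routing. These criteria test a given mode on a given graph. We ask instead which modes can be *assembled* from absolutely causal modes with at most $k$ successors, allowing any number of auxiliary nodes. To our knowledge this question has not been studied. It is similar in spirit to the question of Živný, Cohen and Jeavons [12] about the expressive power of binary submodular functions.

The main contribution of this paper is a sharp answer in terms of the bucket width. Let $C_{\max}$ be the largest cost of a deterministic control in the mode, and set
$$\theta=2+\ln\varphi,\qquad \sigma_*=\frac{\theta}{1+\theta}.$$
If $\delta>\sigma_*C_{\max}$, coins reproduce the mode to any accuracy, however many successors it has (Theorem 3.3). The constant $\sigma_*$ cannot be lowered, even if coins are replaced by dice with any fixed number of sides (Theorem 3.5). Both proofs concern the length of the longest path of a martingale of probability vectors. The opposite problem, of maximizing the expected length of such a martingale, is studied in [8].

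We also obtain two results for $\delta=0$:

- The worst-case loss in replacing an absolutely causal $n$-sided die by $k$-sided ones is exactly the factor $n/k$. Thus each increase in mode size adds expressive power (Section 3.1).
- For the Eikonal scheme of Tsitsiklis [10] and Sethian [9] in $\mathbb R^n$, about $\sqrt n$ sides are necessary and sufficient for the loss to vanish as $n\to\infty$. In $\mathbb R^3$, coins achieve any accuracy (Section 4).

Section 2 contains the definitions, and Section 5 discusses limitations and open problems.

## 2. Modes and networks.

Let $\Xi_n$ be the simplex of probability vectors in $\mathbb R^n$, with vertices $e_1,\dots,e_n$. A mode consists of $n$ distinct successors and a positive continuous cost $C$ on $\Xi_n$. If the successors have values $W\in\mathbb R^n$, the value of the mode is
$$V_C(W)=\min_{\xi\in\Xi_n}\{C(\xi)+\xi\cdot W\}.\tag{1}$$
This function is monotone and commutes with the addition of constants. We write $C_{\max}=\max_jC(e_j)$. The mode is *polyhedral* if some finite set of controls contains a minimizer for every $W$.

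An MSSP has finitely many nodes and modes. Its value function $U$ vanishes at the target, and at any other node it equals the smallest value of that node's modes. We assume that the target can be reached from every node. These equations then have a unique solution, and value iteration converges to it from any initial vector [1].

### 2.1. Absolute causality.

Following [11], a mode is *absolutely $\delta$-causal* if, for every $W$ and every minimizer $\xi^*$ in (1),
$$\xi_j^*>0\quad\Longrightarrow\quad V_C(W)>W_j+\delta .$$
It is *absolutely causal* if this holds with $\delta=0$.

We need two elementary facts. The first uses the truncation form of causality familiar from numerical analysis; see, e.g., [7]. The second is a non-smooth version of the criterion for homogeneous costs in [11]; see also [5].

**Lemma 2.1.** *If the mode is absolutely $\delta$-causal, then*
$$\sum_j\xi_j\max\{V_C(W)-W_j,\ \delta\}\le C(\xi)\qquad\text{for all }W\in\mathbb R^n,\ \xi\in\Xi_n.\tag{2}$$

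*Proof.* Let $v=V_C(W)$ and $W'_j=\min\{W_j,v-\delta\}$. If $V_C(W')<v$, a minimizer for $W'$ uses only indices with $W'_j<v-\delta$. For these $W'_j=W_j$, so $V_C(W)<v$, a contradiction. Thus $v\le C(\xi)+\xi\cdot W'$ for all $\xi$, which is (2). ∎

**Lemma 2.2.** *Let $N$ be continuous, homogeneous of degree one, and coordinatewise nondecreasing on the non-negative orthant. Then $C=\eta+N$ is absolutely $\delta$-causal whenever $0\le\delta<\eta$.*

*Proof.* Let $v=V_C(W)-\eta$. By homogeneity, $N(\xi)+\sum_j\xi_j(W_j-v)\ge0$ for all $\xi\ge0$, with equality at a minimizer $\xi^*$. Setting a positive $\xi^*_j$ to zero does not increase $N$. Hence $W_j\le v$. ∎

**Example 2.3.** Given a positive probability vector $q$ and $c\ge\eta>0$, a *gate* is the mode with cost
$$\eta+(c-\eta)\max_i\,\xi_i/q_i .$$
It is absolutely causal, and the control $q$ costs $c$. If $v=c+q\cdot W$ satisfies $v\ge W_i+\eta$ for all $i$, then the value of the gate is $v$. Indeed, in that case every $\xi$ satisfies $\sum_i\xi_i(v-\eta-W_i)\le(c-\eta)\max_i\xi_i/q_i$.

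### 2.2. Replacing a mode by a network.

**Definition 2.4.** A *$k$-network* $\mathcal N$ is a finite MSSP whose modes are all absolutely causal and have at most $k$ successors. In place of a target it has exits $z_1,\dots,z_n$ with terminal costs $W$. It also has an entry $x$, which is not a successor of any node. We denote the value at $x$ by $V_{\mathcal N}(W)$.

The *distortion* $D_k(C)$ is the infimum of all $\rho\ge1$ for which some $k$-network satisfies
$$V_C\le V_{\mathcal N}\le V_{\rho C}\quad\text{on }\mathbb R^n.\tag{3}$$

Networks may contain cycles. Their size, costs and number of modes per node are unrestricted.

**Observation 2.5.** Suppose that modes of an MSSP are replaced by networks satisfying (3). Then the new value function $U'$ satisfies $U\le U'\le\rho U$ at the original nodes.

Indeed, let $\mathcal T_\rho$ be the value iteration operator of the original problem with costs multiplied by $\rho$. Then $\mathcal T_1U'\le U'\le\mathcal T_\rho U'$, and we iterate both inequalities.

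Networks can be built one control at a time. For fixed $k$, let $\widehat C(\xi)$ be the infimum of all $c$ for which some $k$-network satisfies
$$V_C(W)\le V_{\mathcal N}(W)\le c+\xi\cdot W\qquad\text{for all }W.\tag{4}$$

**Lemma 2.6.** *The function $\widehat C$ is convex. If $\widehat C\le\rho C$ with $\rho\ge1$, then $D_k(C)\le\rho$.*

*Proof.* Identifying the entries of several networks produces the minimum of their values. This gives convexity. Next, triangulate $\Xi_n$ so that $C$ varies by a factor of at most $1+\varepsilon$ on each cell. Combining nearly optimal networks for the vertices gives (3) with $(\rho+\varepsilon)(1+\varepsilon)$ in place of $\rho$. ∎

## 3. The cost of using smaller modes.

### 3.1. Arbitrary absolutely causal modes.

**Theorem 3.1.** *Let $1\le k\le n$.*

*(a) Suppose all modes of an MSSP are absolutely causal and have at most $n$ successors. Forbidding controls with more than $k$ outcomes multiplies the value function by at most $n/k$.*

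*(b) Every absolutely causal mode with $n$ successors satisfies*
$$\frac{\min_jC(e_j)}{k\min_\xi C(\xi)}\le D_k(C)\le\frac nk .\tag{5}$$
*The supremum of $D_k(C)$ over these modes is $n/k$.*

*Proof.* For a $k$-element set $J$, let $V_J$ be the value of the mode restricted to controls supported on $J$. By causality, $V_J(W)=V_C(W^J)$, where $W^J$ agrees with $W$ on $J$ and is sufficiently large elsewhere. In particular, the restricted mode is absolutely causal.

Let $v=\min_JV_J(W)$. Applying (2) to $W^J$ gives $\sum_{j\in J}\xi_j(v-W_j)\le C(\xi)$. Averaging over $J$ yields $v\le\frac nkC(\xi)+\xi\cdot W$. This proves the upper bound in (5), and Observation 2.5 gives (a).

Now apply (a), with $(k,1)$ in place of $(n,k)$, to a network satisfying (3) with $W=0$. Some deterministic path from $x$ to an exit $z_j$ costs at most $k\rho\min C$. Taking $W_j=0$ and all other exit costs large shows that this path costs at least $C(e_j)$. This proves the lower bound. For $C=\eta+\max_j\xi_j$, that bound tends to $n/k$ as $\eta\to0$. ∎

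**Remark** (*The benefit of randomization*). In particular, absolutely causal coins can at best halve the cost of the cheapest deterministic path. The comparison between a scheme and a graph distance in [7, Proposition 1.4] needs no causality, but its constant depends on a ratio of costs.

### 3.2. Absolutely $\delta$-causal modes: a construction.

Fix $\xi\in\Xi_n$ and $t\in[0,1]$. Define
$$F=\{a\in[0,1]^n:\ \xi\cdot a=t\},\qquad \ell(p,p')=\max_{a\in F}\,(p-p')\cdot a\ \ge0 .\tag{6}$$
A *splitting tree* for $p$ is a finite binary tree with labels in $\Xi_n$. Its root is labeled $p$, its leaves are labeled by vertices of $\Xi_n$, and each internal label is a convex combination, with positive weights, of the children's labels. A step from label $p'$ to label $p''$ has length $\ell(p',p'')$. The *height* of the tree is the largest length of a path from the root to a leaf. Let $H(p)$ be the infimum of these heights.

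**Lemma 3.2.** $H(\xi)\le\theta+t$.

*Proof.* We use labels of the form $P(s,\nu)=s\nu+(1-s)\xi$. The idea is to increase $s$ gradually by means of unlikely side branches.

*One round.* Let $p=P(s,\nu)$. Choose $d,f$ with $0<d\le s$ and $d\le f\le1-s+d$, and put
$$p^j=p-d\nu+fe_j-(f-d)\xi\in\Xi_n .$$
Since $\sum_j\xi_jp^j=P(s-d,\nu)$, for small $\mu>0$ we have
$$p=\frac{d}{d+\mu}P(s+\mu,\nu)+\sum_j\frac{\mu\xi_j}{d+\mu}\,p^j .$$
Realize this mixture by a chain of coins that split off the $p^j$ one at a time. The chain ends at $P(s+\mu,\nu)$, and all its labels are $p+O(\mu)$.

The $j$-th coin leaves the chain with probability at most $\mu\xi_j/d$, and $\ell(p^j,p)\le f$. Hence the whole chain has length at most $\mu f/d+O(\mu^2)$. The step from the chain to $p^j$ has length at most $d+t(f-d)+O(\mu)$.

Now let $d,f$ be continuous functions on $[s_0,s_1]$ satisfying the above constraints, and put $L(s)=\int_{s_0}^sf/d$. Concatenating rounds and letting $\mu\to0$ gives
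$$H(P(s_0,\nu))\le\max\Big\{L(s_1)+H(P(s_1,\nu)),\ \ \sup_{s,j}\big[L(s)+d+t(f-d)+H(p^j)\big]\Big\}.\tag{7}$$

*Large $s$.* Suppose $\nu$ has at most two nonzero entries, so that $H(\nu)\le1$. Take $d=s$, $f=1$ and $s_1=1$. Then $p^j=e_j$, and (7) gives
$$H(P(s,\nu))\le1+\ln(1/s),\qquad 0<s\le1.\tag{8}$$

*Small $s$.* Let $G(s)=\theta+t-(\varphi+t)s$. We claim that $H(P(s,e_i))\le G(s)$ for all $i$ and all $0<s\le1/\varphi$. At $s=1/\varphi$ the bound (8) is at most $G(1/\varphi)$.

For $s<1/\varphi$, take $d=\min\{s,1-\varphi s\}$ and $f=\varphi d$. Since $\varphi-1=1/\varphi$,
$$L(s)\le G(s_0)-G(s),\qquad d+t(f-d)=G(s)-G(s+d/\varphi).$$
As $s_1\uparrow1/\varphi$, (8) bounds the first term of (7) by $G(s_0)$ in the limit. It therefore suffices to show that $H(p^j)\le G(s+d/\varphi)$ for $s\ge s_0$.

If $s\ge\varphi^{-2}$, then $p^j=P(1/\varphi,\nu')$, where $\nu'$ has at most two nonzero entries, and (8) applies. If $s<\varphi^{-2}$, then $p^j=P(\varphi s,e_j)$. The claim thus follows for $s_0\ge\varphi^{-r}$ by induction on $r\ge2$.

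*The start.* Split $\xi=\sum_i\xi_iP(s,e_i)$ by a chain of at most $n$ coins. Each step has length at most $s$, so $H(\xi)\le ns+G(s)$. Let $s\to0$. ∎

**Theorem 3.3.** *If a mode is absolutely $\delta$-causal with $\delta>\sigma_*C_{\max}$, then $D_2(C)=1$. If it is also polyhedral, some $2$-network satisfies $V_{\mathcal N}=V_C$.*

*Proof.* Causality implies $\delta<C_{\max}$. Rescale so that $C_{\max}=\delta+1$; then $\delta>\theta$. Fix $\xi$, and let $c=\min\{C(\xi),C_{\max}\}$ and $t=c-\delta$. By (2), $t\in[0,1]$.

It suffices to construct a $2$-network satisfying (4). The first assertion then follows from Lemma 2.6, and the second by combining finitely many such networks. If $\xi$ is a vertex, a deterministic transition will do.

Otherwise, Lemma 3.2 gives a splitting tree for $\xi$ of height less than $c$. Denote its labels by $p^y$, and assume that only leaves are labeled by vertices. For small $\eta>0$ there are numbers $c^y$, equal to $c$ at the root and to $0$ at the leaves, with
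$$c^y-c^{y'}\ge\ell(p^y,p^{y'})+\eta\qquad\text{for each child }y'\text{ of }y.$$
Identify the leaves labeled $e_j$ with the exit $z_j$. At a node with $p^y=\sum_i q_ip^{y_i}$, place a gate whose control $q$ costs $c^y-\sum_iq_ic^{y_i}$. Using these controls gives the upper bound in (4).

For $W=-a$ with $a\in F$, Example 2.3 shows inductively that the value at $y$ is $c^y-p^y\cdot a$. In particular, $V_{\mathcal N}(-a)=c-t=\delta$.

Finally, take any $W$ and shift it by a constant so that $V_C(W)=\delta$. Let $a_j=\max\{-W_j,0\}$. Applying (2) to the vertices and to $\xi$ gives $a\in[0,1]^n$ and $\xi\cdot a\le t$. Hence $a\le a'$ for some $a'\in F$, and $V_{\mathcal N}(W)\ge V_{\mathcal N}(-a')=\delta$. ∎

### 3.3. Absolutely $\delta$-causal modes: sharpness.

We will show that concentrating a very diffuse distribution requires a path of length about $1+\ln\varphi$. Reaching an unlikely exit afterwards requires an additional length of about $1$.

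Fix $k\ge2$ and $0<\gamma<1/10$. Choose $\varepsilon>0$ with
$$\varepsilon\big[1+\varphi(\ln 2k+k/\gamma)\big]\le\gamma/2,\tag{9}$$
and let $m=\lceil ke^{1/\varepsilon}\rceil$. We measure the concentration of $p\in\Xi_n$ by
$$\Psi(p)=\sum_j\psi(p_j)\in[0,1],\qquad \psi(s)=\int_0^sw,\qquad w(s)=(1+\varepsilon\ln s)_+ ,$$
where $w(0)=0$. For $r\ge1$ we have $w(rs)\le w(s)+\varepsilon\ln r$. The mean of $w$ on $[0,s]$ is therefore at least $w(s)-\varepsilon$. Since $w$ is nondecreasing,
$$\psi(s)-\psi(s')\ge(s-s')(w(s)-\varepsilon)\qquad(0\le s'\le s).\tag{10}$$
We also define
$$\lambda(p,p')=\max_{|S|\le m}\sum_{j\in S}(p_j-p'_j),\qquad \alpha(s)=\min\Big\{\varphi,\frac{1-3\gamma}{s}\Big\}.$$

The next lemma selects one step of the long path. The numbers $\beta_i$ will be used to avoid a set of paths of small probability.

**Lemma 3.4.** *There is $K=K(k,\gamma,\varepsilon)$ with the following property. Let $p=\sum_i q_ip^i$ be a convex combination, with positive weights, of at most $k$ points of $\Xi_n$, and suppose $\Psi(p)<1-3\gamma$. Let $\beta_i>0$ and $\beta=\sum_i q_i\beta_i$. Then some $i$ satisfies $\Psi(p^i)<1-\gamma$ and*
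$$\lambda(p,p^i)\ge(1-2\gamma)\,\alpha(\Psi(p))\,\big[\Psi(p^i)-\Psi(p)\big]+K^{-1}\ln(\beta_i/\beta).\tag{11}$$

*Proof.* Write $\alpha=\alpha(\Psi(p))\in[1,\varphi]$, $w_j=w(p_j)$ and $\Delta_i=\Psi(p^i)-\Psi(p)$. Let $I=\{i:\Psi(p^i)<1-\gamma\}$. All sums over $j$ below are restricted to coordinates at which some $p^i$ exceeds $e^{-1/\varepsilon}$. There are at most $m$ of these, and no others contribute to $\Psi(p)$ or $\Psi(p^i)$.

*Step 1: a common bound for all children.* Put $\kappa_{ij}=1/\alpha$ for $i\in I$, and $\kappa_{ij}=(\alpha-1)w_j$ otherwise. Define
$$Y_i=\frac{\lambda(p,p^i)}{(1-2\gamma)\alpha}-\Delta_i,\qquad Z_i=\sum_j(p_j-p^i_j)_+(\kappa_{ij}+\gamma)-\Delta_i .$$
For $i\in I$ we have $Z_i\le Y_i\le3$. For $i\notin I$, (10) gives
$$Z_i\le(\alpha-1)(\Psi(p)+\varepsilon)+\gamma-(1-\gamma-\Psi(p))\le0 .$$

Introduce the gains $G_{ij}=q_i(p^i_j-p_j)_+$ and losses $L_{ij}=q_i(p_j-p^i_j)_+$. They balance in each coordinate, so we may set $\tau_j=\sum_iG_{ij}=\sum_iL_{ij}$ and $A=\sum_j\tau_j$. By (10),
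$$q_iZ_i\ge\sum_j\big[L_{ij}(w_j+\kappa_{ij}+\gamma-\varepsilon)-G_{ij}\,w(p^i_j)\big].\tag{12}$$
We will add these inequalities with the weights
$$\omega_i=\alpha^{1-u_i}\in[1,\alpha],\qquad u_i=\min\{1,\ w(A/(\gamma q_i))\}.$$
For $i\notin I$ we have $\gamma q_i\le q_i\Delta_i\le A$, so $u_i=1$.

*Step 2: matching gains with losses.* Suppose $G_{ij}>0$ and $L_{lj}>0$, and put $J=(u_i-u_l)_+$. We claim that
$$w(p^i_j)\le w_j+J+\varepsilon R_{ilj},\qquad R_{ilj}=\ln\frac{2\tau_j}{L_{lj}}+\Big(\ln\frac{A}{\gamma q_i}\Big)_+ .\tag{13}$$
Indeed, $p^i_j\le2\max\{p_j,\tau_j/q_i\}$ and $p_j\ge L_{lj}/q_l$. Therefore
$$w(p^i_j)-w_j\le\big[w(\tau_j/q_i)-w(\tau_j/q_l)\big]_++\varepsilon\ln(2\tau_j/L_{lj}).$$
Since $w$ is convex and nondecreasing in $\ln s$, the positive part cannot decrease when $\tau_j$ is replaced by $A/\gamma$. This gives (13).

We also have
$$\omega_i(w_j+J)\le\omega_l(w_j+\kappa_{lj}).\tag{14}$$
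There are three cases.

- If $l\notin I$, then $J=0$ and the right side equals $\alpha w_j$.
- If $l\in I$ and $J=0$, use $\omega_i\le\alpha\omega_l$ and $(\alpha-1)w_j\le\alpha-1\le1/\alpha$. This is where the golden ratio enters.
- If $l\in I$ and $J>0$, use $\omega_l=\alpha^J\omega_i$ and $\alpha^{J-1}\ge1-(1-J)\ln\alpha\ge J$.

Give each such triple the mass $\pi_{ilj}=G_{ij}L_{lj}/\tau_j$. Summing over $l$ gives $G_{ij}$, and summing over $i$ gives $L_{lj}$. The entropy of a distribution on $k$ points is at most $\ln k$, and $\sum_jG_{ij}\le q_i$. Hence $\sum\pi_{ilj}R_{ilj}\le A(\ln2k+k/\gamma)$. Combining (12)–(14) with (9), we obtain
$$\sum_{i\in I}\omega_iq_iY_i\ \ge\ \sum_i\omega_iq_iZ_i\ \ge\ \gamma A/2 .\tag{15}$$

*Step 3: choosing the child.* Let $\Omega=\sum_{i\in I}\omega_iq_i\le\alpha$. A child with $u_i>0$ has $q_i<Ae^{1/\varepsilon}/\gamma$. Every other child belongs to $I$ and has $\omega_i=\alpha$. Thus $\Omega/\alpha\ge1-mA/\gamma$. Also, (15) and $Y_i\le3$ give $\Omega\ge\gamma A/6$. Using the first bound when $mA/\gamma\le1/2$, and the second otherwise, we get $\ln(\alpha/\Omega)\le K'A$ for a constant $K'$.

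Now average over $I$ with probabilities $\omega_iq_i/\Omega$. By (15), the mean of $(1-2\gamma)\alpha Y_i$ is at least $\gamma A/3$. By Jensen's inequality, the mean of $\ln(\beta_i/\beta)$ is at most $\ln(\alpha/\Omega)$. So (11) holds for some $i\in I$ with $K=3K'/\gamma$. ∎

**Theorem 3.5.** *For every $k\ge2$ and every $\sigma<\sigma_*$, there is a polyhedral, absolutely $\delta$-causal mode with $\delta\ge\sigma C_{\max}$ and $D_k(C)>1$.*

*Proof.* Choose $0<\delta_0<\theta$ with $\delta_0/(1+\delta_0)>\sigma$. Then choose $\gamma$, the corresponding $\varepsilon$ and $m$, and finally $n>m$, so that $t=m/n$ satisfies
$$\delta_0+t<(1-t)(1-5\gamma)\theta .\tag{16}$$
Define $F$ and $\ell$ by (6), with $\xi$ uniform. The vertices of $F$ are the indicators of $m$-element sets. Testing with $a\in F$ equal to $1$ on $S$ and constant elsewhere shows that $\ell\ge(1-t)\lambda$.

Consider the cost
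$$C(\xi)=\delta_0+\max_{a\in F}a\cdot\xi ,$$
that is, $\delta_0$ plus the sum of the $m$ largest probabilities. This mode is polyhedral, has $C_{\max}=\delta_0+1$, and is absolutely $\delta$-causal for all $\delta<\delta_0$ by Lemma 2.2. Moreover, $V_C(0)=\delta_0+t$ and $V_C(-a)=\delta_0$ for $a\in F$.

Suppose there are $k$-networks satisfying (3) with $\rho\to1$. All $o(1)$ terms below refer to this limit, with $n$ fixed.

*Step 1: the optimal policy for $W=0$.* Let $U^y(W)$ be the value at a node $y$. By causality, an optimal stationary policy for $W=0$ is acyclic. Unfold it into a finite tree with at most $k$ children per node. Let $c^y=U^y(0)$, and let $p^y$ be the exit distribution from $y$.

Follow a random path of this policy, and write $\Delta$ for one-step increments. Then $p$ is a martingale. The decrements $g=-\Delta c$ are positive, and they sum to $c^x\le\rho(\delta_0+t)$.

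For a vertex $a$ of $F$, define
$$b^y=c^y-p^y\cdot a-U^y(-a)\in[0,1],\qquad v=(\Delta U(-a))_+\in[0,1].$$
Then
$$-\Delta p\cdot a=g+\Delta b+\Delta U(-a)\le g+\Delta b+v.\tag{17}$$
Conditionally on the current node, (2) gives $E(-\Delta U(-a))_+\le Eg$. Taking expectations of the equality in (17) therefore gives $Ev\le-E\Delta b$. Thus $b$ is a supermartingale in $[0,1]$ that vanishes at the exits. It follows that
$$E\sum v\le b^x,\qquad E\sum(\Delta b)^2\le2b^x .\tag{18}$$

At the entry, $0\le b^x\le t-p^x\cdot a+o(1)$. The average of $p^x\cdot a$ over the vertices $a$ equals $t$. Hence $b^x=o(1)$ for every $a$, and $p^x$ tends to the uniform distribution. The maximal inequality also gives $E\max b=o(1)$.

*Step 2: averaging the small steps.* Call a step *small* if $g\le h$, and *large* otherwise. Let $h\to0$ so slowly that $E\max b=o(h)$ for every $a$.

For any quantity attached to a step, a tilde denotes the following modification. On large steps the quantity is unchanged. On small steps it is replaced by its conditional mean, given the current node and given that the step is small. Summing the modified increments of $p$, starting from $p^x$, defines a martingale $\tilde p$ on the same tree.

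A path has at most $c^x/h$ large steps. Since $E\Delta b\le0$ at each node, the expected contribution of the small steps at $y$ to $(\widetilde{\Delta b})_+$ is at most $b^y$ times the probability of a large step there. Therefore
$$E\sum(\widetilde{\Delta b})_+\le\frac{2c^x}{h}\,E\max b=o(1).$$
We also have $E\sum\tilde v=o(1)$ by (18). Finally, $\sum(\tilde g-g)$ is a martingale with variance at most $hc^x$. Applying these estimates to (17) for the finitely many $a$ shows that
$$E\big(\ell\text{-length of }\tilde p-c^x\big)_+=o(1).$$

On vectors with zero sum, $\max_a(-\Delta p\cdot a)$ is at least a constant multiple of $\|\Delta p\|_2$. Hence (17) and (18) give $E\sum_{\rm small}\|\Delta p\|_2^2=o(1)$. Doob's inequality then yields $E\max\|\tilde p-p\|_2^2=o(1)$.

Consequently, there is a positive $\zeta=o(1)$ such that, with probability at least $1-\zeta^2$,

- $\|\tilde p-p\|_\infty\le\zeta$ along the whole path, and
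- the $\ell$-length of $\tilde p$ is at most $c^x+\zeta$.

Call such paths *good*. Define a further martingale by $\hat p_j=(\tilde p_j+\zeta)/(1+n\zeta)$. If $y$ lies on a good path, then $\hat p\in\Xi_n$ at $y$ and at all its children, because $p^y+\widetilde{\Delta p}\in\Xi_n$. On a good path, the $\lambda$-length of $\hat p$ is at most
$$B=\frac{\delta_0+t}{1-t}+o(1).\tag{19}$$

*Step 3: a long good path.* Let $\beta^y$ be $\zeta$ plus the probability that the path is not good, given that it visits $y$. This is a martingale, and $\zeta\le\beta^x\le\zeta+\zeta^2$.

For $\rho$ close to $1$ we have $\Psi(\hat p^x)=0$. Starting at $x$, move to the child supplied by Lemma 3.4 for as long as $\Psi(\hat p)<1-3\gamma$. Since $\alpha$ is nonincreasing, the $\lambda$-length accumulated on reaching $y$ is at least
$$(1-2\gamma)\int_0^{\Psi(\hat p^y)}\alpha(s)\,ds+K^{-1}\ln(\beta^y/\beta^x).\tag{20}$$
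If the preceding node lies on a good path, this length is at most $B+1$. Then $\beta^y\le e^{K(B+1)}\beta^x=o(1)$, so $y$ also lies on a good path. By induction, the lemma remains applicable.

Good leaves have $\Psi(\hat p)\ge1-\varepsilon-o(1)$. We therefore stop at an internal node $y$ with $1-3\gamma\le\Psi(\hat p^y)<1-\gamma$. Since $\beta^y\ge\zeta$, (20) shows that the length so far is at least
$$(1-2\gamma)(1-3\gamma)(1+\ln\varphi)-o(1).$$

By (9) and (10), $\psi(s)\ge(1-\gamma/2)s$ for $s\ge\gamma$. As $\Psi(\hat p^y)<1-\gamma$, some coordinate satisfies $\gamma/(2n)\le\hat p^y_j<\gamma$. For $\rho$ close to $1$ this gives $p^y_j>\beta^y$, so some good path through $y$ ends at $z_j$.

The set $S=\{i\ne j:\hat p^y_i>e^{-1/\varepsilon}\}$ has at most $m$ elements. Its $\hat p$-mass is at least $1-4\gamma$ at $y$, and $o(1)$ at the end of that path. The whole path thus has $\lambda$-length at least $(1-5\gamma)\theta-o(1)$. This contradicts (16) and (19). ∎

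## 4. Modes arising from the Eikonal equation.

Semi-Lagrangian discretizations of $\|\nabla u\|f=1$ are MSSPs whose modes correspond to simplices [11]. Suppose the edges of a simplex at $x$ have lengths in $[h_1,h_2]$ and make angles of at most $\beta<\pi/2$. By [11, Section 4], the mode is absolutely $\delta$-causal for $\delta<h_1\cos\beta/f(x)$. Theorem 3.3 therefore gives $D_2(C)=1$, in any dimension, whenever $(h_1/h_2)\cos\beta>\sigma_*$.

The standard Cartesian stencil is not $\delta$-causal for any $\delta>0$. Up to scaling, its cost is the Euclidean norm $E_n(\xi)=\|\xi\|$, and its value solves the Fast Marching equation $\sum_j(V-W_j)_+^2=1$.

**Theorem 4.1.** *For all $n$ and $k\ge2$, $D_k(E_n)\ge\max\{1,\sqrt n/k\}$. Moreover:*

*(a) equality holds if $n\ge k^3$;*

*(b) as $k\to\infty$, the bound is tight up to a factor $1+O(k^{-1/2}\ln k)$, uniformly in $n$;*

*(c) $D_2(E_3)=1$.*

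*Proof.* The lower bound follows from (5). For the upper bounds we use Lemma 2.6. Extend $\widehat C$ homogeneously to all $\xi\ge0$, which makes it subadditive.

We use two-level trees whose costs are homogeneous and nondecreasing. Adding an arbitrarily small constant to these costs makes them absolutely causal, by Lemma 2.2. A policy defines a flow through the tree, and its cost is the sum of the modes' costs evaluated at their outgoing flows. The lower bound in (4) holds if each policy costs at least the norm of its exit flow.

*Flat vectors.* Call $\xi$ *flat* if its support splits into at most $k$ groups $R$ of size at most $k$, on each of which $\xi$ is constant. We claim that $\widehat C(\xi)\le\|\xi\|$ for such vectors.

Normalize so that $\|\xi\|=1$, and put $\mu_R=\|\xi_R\|_1$. Use one auxiliary node for each group, with costs chosen so that an exit flow $v$ costs
$$\frac12\max_R\frac{\|v_R\|_1}{\mu_R}+\frac12\sum_R\mu_R\|v_R\|_\infty\ \ge\ \Big(\sum_R\|v_R\|_1\|v_R\|_\infty\Big)^{1/2}\ \ge\ \|v\| .$$
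The first term is paid at the entry and the second at the group nodes. Equality holds at $v=\xi$, which proves the claim.

We also use a standard sampling argument. A vector with $r\ge s$ nonzero entries is the mean of its restrictions to $s$ of them, multiplied by $r/s$. These vectors have mean norm at most $\sqrt{r/s}\,\|\xi\|$. In particular, $\widehat C(\xi)\le\sqrt k\,\|\xi\|$ if $r\le k^2$.

(a) It remains to consider $r>k^2$. Choose $\tau>0$ so that $u_j=\min\{\xi_j,\tau\}$ has sum $k^2\tau$, and let $v=\xi-u$. Then $u/\tau$ is a convex combination of indicators of $k^2$-element sets, so $\widehat C(u)\le k\tau$. The vector $v$ has at most $k^2$ nonzero entries, so $\widehat C(v)\le\min\{\|v\|_1,\sqrt k\|v\|\}$. Since $\|u\|^2\ge k^4\tau^2/n$ and $n\ge k^3$,
$$\widehat C(\xi)^2\le k^2\tau^2+2k\tau\|v\|_1+k\|v\|^2\le\frac n{k^2}\big(\|u\|^2+2\tau\|v\|_1+\|v\|^2\big)=\frac n{k^2}\|\xi\|^2 .$$

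(b) Let $\eta=k^{-1/2}$. Round the nonzero entries of a unit vector $\xi$ up to the grid $(\eta/k)(1+\eta)^i$, $i\ge0$. At most $L=O(\sqrt k\ln k)$ grid values can occur.

If $\xi$ has at most $s=k(k-L)$ nonzero entries, the rounded vector is flat and has norm at most $1+2\eta$. The same is true of its coordinate restrictions, and $\xi$ lies in their convex hull. Thus $\widehat C(\xi)\le1+2\eta$. Sampling now gives $D_k(E_n)\le(1+2\eta)\max\{1,\sqrt{n/s}\}$.

(c) Vectors with a zero entry are flat, so assume $\xi_1\ge\xi_2\ge\xi_3>0$ and $\|\xi\|=1$. Put $S=\xi_2+\xi_3$.

A coin with *nominal flows* $(\mu_1,\mu_2)$ and *price* $c$ will mean the cost $c\max\{v_1/\mu_1,v_2/\mu_2\}$. Only its nominal control and its two deterministic controls need to be checked. We scale each policy so that the branches it uses at the entry carry their nominal flows. In both constructions below, the nominal policy has exit flow $\xi$ and cost $1$.

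*Case $\xi_1\le S$.* The entry coin leads to a node $y$ and to $z_3$, with nominal flows $(\xi_1+\xi_2,\xi_3)$ and price $\xi_3$. The coin at $y$ leads to $z_1,z_2$, with nominal flows $(\xi_1,\xi_2)$ and price $1-\xi_3$.

Using only $z_3$ gives cost and norm $\xi_3$. Dropping $z_3$ from another policy keeps its cost and lowers its norm. In the remaining policies, $y$ acts deterministically. The cost is then at least $1+(1-\xi_3)\xi_2/\xi_1$, and the norm is $\sqrt{1+2\xi_1\xi_2}$. We therefore need
$$(1-\xi_3)\big(1+\sqrt{1+2\xi_1\xi_2}\big)\ge2\xi_1^2 .$$
Since $\xi_2\le\xi_1\le2\xi_2$, we have $3\xi_1\xi_2\ge\xi_1^2+2\xi_2^2\ge1$. The left side is thus at least $2.29(1-\xi_3)$. The right side is at most $\min\{4/3,\,2-4\xi_3^2\}$. The first of these bounds suffices for $\xi_3\le1/\sqrt6$, and the second for $\xi_3\ge1/\sqrt6$.

*Case $\xi_1>S$.* For $j=2,3$, let $r_j=\xi_j/S$. A coin $y_j$ leads to $z_1,z_j$, with nominal flows $(r_j\xi_1,\xi_j)$ and price $r_j\xi_1^2$. The entry coin supplies the nominal flows $r_j(\xi_1+S)$ to $y_2,y_3$, at price $1-\xi_1^2$.

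A deterministic choice at $y_j$ adds at least $\xi_1\xi_j$ to the cost. Also, $1+\xi_1S\ge\xi_1+S$. The non-nominal policies are then covered by the following table.

| Policy | Cost is at least | Norm is at most |
|---|---|---|
| Both coins used, both deterministic | $1+\xi_1S$ | $\xi_1+S$ |
| Both used, only $y_j$ deterministic | $1+\xi_1\xi_j$ | $\sqrt{1+2\xi_1\xi_j}$ |
| Only $y_j$ used, deterministic | $r_j(1+\xi_1S)$ | $r_j(\xi_1+S)$ |
| Only $y_j$ used, nominal | $r_j+(1-r_j)\xi_j^2$ | $r_j\sqrt{1+2\xi_2\xi_3}$ |

In the last row, $(1-r_j)\xi_j^2=r_j\xi_2\xi_3$. So in each row the cost is at least the norm. ∎

## 5. Conclusions.

The reduction to coin flips need not preserve absolute causality. It can be made to do so, with arbitrarily small loss, when $\delta/C_{\max}>(2+\ln\varphi)/(3+\ln\varphi)$. No smaller constant works for all mode sizes, even with dice of a larger fixed size. Without a positive bucket width, the worst-case loss factor is $n/k$.

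These results concern what can be represented. The networks we construct may be large, and we do not claim that they accelerate computation. Our negative results also require every mode of the replacement to be absolutely causal. They do not say that Dijkstra's method must fail on every binary replacement, since that method needs only one consistently improving optimal policy [11].

Two questions remain open. The first is the value of the threshold for a fixed number of successors, since our examples approaching $\sigma_*$ have very large $n$. The second is whether $D_k(E_n)=\max\{1,\sqrt n/k\}$ always holds. Theorem 4.1 shows that coins achieve any accuracy for $n\le3$ and cannot do so for $n\ge5$. We have not settled the case $n=4$.
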